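# What must a compositional semantics of RML remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitors generated from RML (Runtime Monitoring Language) specifications execute a deterministic trace calculus. Ancona, Ferrando and Mascardi stated that, on contractive terms, its operators are operations on sets of instantiated event traces. We show that, already over one unary event type, no such operation exists for any of the four binary operators. We give instead a semantics that is compositional for all terms, contractive or not, and that also interprets recursion. It is fully abstract whenever event types can separate events and supply data values. We then address the open question of whether contractivity limits expressive power. If two event types extract different values from every event, it does not: every term has the same finite and infinite instantiated traces as a contractive term.

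## 1 Introduction

In runtime verification, the events produced by a running system are checked by a monitor, which is usually generated from a specification. RML [3, 4] is a language for such specifications. It is compiled into a calculus of cyclic terms with concatenation, union, intersection, shuffle and local variables. To avoid backtracking, the left operand of a concatenation, union or shuffle takes an event whenever it can.

This preference makes it hard to understand a specification from its parts. Ancona, Ferrando and Mascardi [1] assign to a term $t$ the set $[\![t]\!]$ of its *instantiated event traces*, that is, accepted traces paired with the variable bindings they produce. Their main theorem states that, for *contractive* terms (those whose recursion is guarded), each of the five operators is an operation on such sets. They leave open whether contractivity limits expressive power. We know of no later progress on either point.

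That theorem does not hold as stated, because accepted traces forget too much. A left operand may take an event and then be unable to finish. A branch that is unreachable in isolation may become reachable when another component binds a variable. We determine what has to be remembered, and prove the following.

1. **Impossibility.** Over a single unary event type, no operation on sets of instantiated traces interprets union, concatenation, shuffle or intersection, even on finite terms (Proposition 3.3).
2. **Compositionality without contractivity.** There is a semantics $\mathcal B$ that determines $[\![\cdot]\!]$ and is compositional on all terms. It interprets recursive equations by least solutions, which are unique in the guarded case (Theorem 4.2).
3. **Full abstraction.** Under a separation condition (Sep) on event types, $\mathcal B(t)=\mathcal B(u)$ iff $t$ and $u$ give the same instantiated traces in every context (Theorem 4.2). No compositional semantics that determines $[\![\cdot]\!]$ can then identify more terms.
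4. **Expressive power.** A term has the same denotation as some contractive term iff its denotation contains no divergence (Corollary 5.3). If two event types extract different values from every event, then every term has the same instantiated traces as a contractive term (Theorem 5.7).

Throughout, we assume that matching does not depend on the names of variables and that some variable-free pattern exists.

Section 2 fixes notation and Section 3 recalls the calculus. Section 4 defines the new semantics and proves the main theorem, which Section 5 applies to expressive power. Sections 6 and 7 discuss related work and what remains open.

## 2 Technical background

**Event traces:** A trace is a finite or infinite sequence over a fixed set of events. The empty trace is $\lambda$.

**Substitutions:** A substitution is a finite partial map from an infinite set of variables to data values. The merge $\sigma_1\cup\sigma_2$ is defined when the two maps agree on their common domain; otherwise they *conflict*. We write $\sigma_{\setminus Y}$ for $\sigma$ without the variables in $Y$, and put $\rho\triangleright\rho'=\rho\cup\rho'_{\setminus \mathrm{dom}\,\rho}$. A *renaming* is a permutation of the variables that moves finitely many of them.

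**Outcomes:** An outcome over a set $A$ is *refusal* $\#$, *divergence* $\bot$, or a *step* $(\sigma,a)$, where the substitution $\sigma$ is the *emission* and $a\in A$ is the *residual*. Relations extend to outcomes: two outcomes are related if both are $\#$, both are $\bot$, or both are steps with equal emissions and related residuals.

**Behaviours:** A *probe* is a pair $(\rho,e)$, to be read as "the environment makes the bindings $\rho$, then the event $e$ arrives". A *behaviour* $d$ is a possibly infinite tree, given by a bit $\nu(d)$ and, for each probe, an outcome $d(\rho,e)$ whose residual, if any, is again a behaviour. The set of behaviours is $\mathbb D$.

Let $=_0$ relate all behaviours, and let $d=_{n+1}d'$ mean that the bits are equal and that on every probe the outcomes are related by $=_n$. Two behaviours are equal iff they are related by every $=_n$.

Let $\sqsubseteq$ be the greatest relation such that $d\sqsubseteq d'$ implies that the bits are equal and that, on every probe, the outcome of $d$ is $\bot$ or is related by $\sqsubseteq$ to that of $d'$. A behaviour is *total* if $\bot$ occurs nowhere in it. Induction on depth shows that $\sqsubseteq$ is antisymmetric and that total behaviours are maximal.

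## 3 The RML trace calculus

We use the calculus of [1] without changes.

**Syntax.** A *pattern* $\theta=\tau(b_1,\dots,b_n)$ applies an event type to data expressions, which may contain variables. It is *ground* if it contains none. Terms are the possibly infinite trees with finitely many distinct subtrees generated by
$$t::=\epsilon\ \mid\ \theta\ \mid\ t\cdot t\ \mid\ t\wedge t\ \mid\ t\vee t\ \mid\ (t\mid t)\ \mid\ \{\mathrm{let}\ x;\,t\}.$$
The symbol $\star$ ranges over the binary operators, and $\{\mathrm{let}\ Y;t\}$ abbreviates nested declarations. The set of free variables is $\mathrm{fv}(t)$. Substitutions act on free occurrences, so that $\rho'(\rho t)=(\rho\triangleright\rho')t$. Renamings act on all occurrences.

**Semantics.** The calculus is parametric in a partial function $\mathit{match}(e,\theta)$, which returns a substitution with domain included in $\mathrm{fv}(\theta)$. We assume that it commutes with renamings and that there is a ground pattern $\theta_0$.

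*Nullable* terms are defined inductively. The term $\epsilon$ is nullable, a union is nullable if one operand is, and any other compound term is nullable if all its operands are. We put $\nu(t)=1$ if $t$ is nullable and $\nu(t)=0$ otherwise. Substitutions do not change $\nu$.

The judgments $t\xrightarrow{e}t';\sigma$ and "$t$ refuses $e$" are defined together, inductively:

- $\theta\xrightarrow{e}\epsilon;\sigma$ if $\mathit{match}(e,\theta)=\sigma$. If the match is undefined, $\theta$ refuses $e$. The term $\epsilon$ refuses every event.
- If $t_1\xrightarrow{e}t_1';\sigma$, then $t_1\vee t_2$, $t_1\cdot t_2$ and $t_1\mid t_2$ reduce with $\sigma$ to $t_1'$, $t_1'\cdot t_2$ and $t_1'\mid t_2$.
- If $t_1$ refuses $e$ and $t_2\xrightarrow{e}t_2';\sigma$, they reduce with $\sigma$ to $t_2'$, $t_2'$ and $t_1\mid t_2'$. For concatenation this also requires $\nu(t_1)=1$.
- These three terms refuse $e$ if both operands do. Moreover, $t_1\cdot t_2$ refuses $e$ if $t_1$ does and $\nu(t_1)=0$.
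- If $t_i\xrightarrow{e}t_i';\sigma_i$ for $i=1,2$, then $t_1\wedge t_2\xrightarrow{e}t_1'\wedge t_2';\sigma_1\cup\sigma_2$ when the merge is defined, and $t_1\wedge t_2$ refuses $e$ when it is not. It also refuses $e$ if either operand does.
- If $t\xrightarrow{e}t';\sigma$, then $\{\mathrm{let}\ x;t\}$ reduces with $\sigma_{\setminus x}$ to $\{x\mapsto\sigma(x)\}t'$ if $x\in\mathrm{dom}\,\sigma$, and to $\{\mathrm{let}\ x;t'\}$ otherwise. It refuses $e$ if $t$ does.

**Lemma 3.1.** *For each $t$ and $e$, at most one judgment is derivable.*

*Proof.* Two rule instances with different conclusions about $t$ and $e$ have different premises about one and the same operand, or incompatible side conditions. The claim follows by induction on one of the two derivations. ∎

Put $\mathit{out}(t,e)=(\sigma,\sigma t')$ if $t\xrightarrow{e}t';\sigma$. Put $\mathit{out}(t,e)=\#$ if $t$ refuses $e$, and $\mathit{out}(t,e)=\bot$ if nothing is derivable. Define $\mathit{out}_n$ in the same way from derivations of height at most $n$, so that $\mathit{out}_0=\bot$.

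Two non-nullable terms will be useful: $\mathbf 0=\epsilon\wedge\theta_0$ refuses every event, and the cyclic term $\Omega=\Omega\vee\Omega$ diverges on every event.

The following **outcome clauses** compute an outcome from operands $u_1,u_2$ with outcomes $o_1,o_2$. For union, concatenation and shuffle the result is $\bot$ if $o_1=\bot$, and otherwise:

| | $o_1=(\sigma,u')$ | $o_1=\#$ |
|---|---|---|
| $u_1\vee u_2$ | $(\sigma,u')$ | $o_2$ |
| $u_1\cdot u_2$ | $(\sigma,u'\cdot\sigma u_2)$ | $o_2$ if $\nu(u_1)=1$, else $\#$ |
| $u_1\mid u_2$ | $(\sigma,u'\mid\sigma u_2)$ | $(\sigma,\sigma u_1\mid u')$ if $o_2=(\sigma,u')$, else $o_2$ |

For $u_1\wedge u_2$ the result is $\#$ if some $o_i$ is $\#$, and otherwise $\bot$ if some $o_i$ is $\bot$. If $o_i=(\sigma_i,u_i')$ for both $i$, it is $(\sigma,\sigma u_1'\wedge\sigma u_2')$ when $\sigma=\sigma_1\cup\sigma_2$ is defined, and $\#$ when it is not.

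For $\{\mathrm{let}\ x;u_1\}$ the result is $o_1$ if $o_1$ is not a step. If $o_1=(\sigma,u')$, it is $(\sigma_{\setminus x},u')$ when $x\in\mathrm{dom}\,\sigma$, and $(\sigma,\{\mathrm{let}\ x;u'\})$ otherwise.

**Lemma 3.2.**

1. *The outcome clauses compute $\mathit{out}$ of a compound term from $\mathit{out}$ of its operands, and likewise $\mathit{out}_{n+1}$ from $\mathit{out}_n$.*
2. *If $t$ has at most $n$ distinct subterms, then $\mathit{out}_n(t,e)=\mathit{out}(t,e)$.*
3. *If $\mathit{out}(t,e)=(\sigma,t')$, then $\mathrm{dom}\,\sigma\subseteq\mathrm{fv}(t)$ and $\mathrm{fv}(t')\subseteq\mathrm{fv}(t)\setminus\mathrm{dom}\,\sigma$. Moreover, $\mathit{out}$ commutes with renamings.*

*Proof.* Item 1 lists the rules by operator, and item 3 follows by rule induction. For item 2, all judgments in a derivation concern $e$ and subterms of $t$. By Lemma 3.1, a subterm repeated along a branch carries the same judgment twice, which does not happen in a smallest derivation. ∎

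### 3.1 Semantics based on the transition system

A *run* of $t=t_0$ on $\bar e=e_1e_2\cdots$ is a sequence of steps $\mathit{out}(t_{i-1},e_i)=(\sigma_i,t_i)$, one for each event. It is *accepting* if it is infinite or ends in a nullable term. The semantics $[\![t]\!]$ of [1, Definition 3.4] is the set of pairs $(\bar e,\bigcup_i\sigma_i)$ given by accepting runs.

**Proposition 3.3.** *Let there be one event $p_v$ for each value $v$, and one unary event type $p$, where matching $p_v$ with $p(b)$ matches $v$ with $b$. For each binary operator $\star$, the set $[\![t_1\star t_2]\!]$ is not a function of $[\![t_1]\!]$ and $[\![t_2]\!]$, even on finite terms.*

*Proof.* Let $a=p(1)$ and $s=\epsilon\vee(a\cdot\mathbf 0)$. Then $[\![s]\!]=[\![\epsilon]\!]=\{(\lambda,\emptyset)\}$. If $\star$ is union, concatenation or shuffle, $\epsilon\star a$ accepts the trace $p_1$. In $s\star a$ the left operand takes $p_1$, and the residual is not nullable.

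For intersection let $u=p(1)\cdot(p(x)\vee p(2))$ and $u'=p(1)\cdot p(x)$. Both have semantics $\{(p_1p_v,\{x\mapsto v\})\mid v\text{ a value}\}$. Intersect each with $r=p(x)\cdot p(2)$. The event $p_1$ now binds $x$ to $1$, so $r\wedge u$ accepts $p_1p_2$ and $r\wedge u'$ does not. ∎

Finite terms are contractive, so the four binary equations of the main theorem of [1] fail. Its proof uses a lemma saying that $t$ refuses $e$ iff no trace of $t$ begins with $e$, to which $a\cdot\mathbf 0$ is a counterexample.

## 4 A compositional semantics for all terms

### 4.1 Composition operators

**Denotation:** The behaviour $\mathcal B(t)$ has bit $\nu(t)$. Its outcome on $(\rho,e)$ is $\mathit{out}(\rho t,e)$, with a residual $t'$ replaced by $\mathcal B(t')$. In particular, $\mathcal B(\epsilon)$ refuses every probe, and $\mathcal B(\theta)(\rho,e)$ is $(\mathit{match}(e,\rho\theta),\mathcal B(\epsilon))$, or $\#$ if the match is undefined. We write $t\equiv u$ for $\mathcal B(t)=\mathcal B(u)$.

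**Substitution:** For $d\in\mathbb D$, put $\nu(\rho d)=\nu(d)$ and $(\rho d)(\rho',e)=d(\rho\triangleright\rho',e)$.

**Binary operators:** The bit of $d_1\star d_2$ is the disjunction of the two bits for union, and their conjunction otherwise. Its outcome on $(\rho,e)$ is given by the outcome clauses with $u_i=\rho d_i$ and $o_i=d_i(\rho,e)$.

**Variable declaration:** The behaviour $\{\mathrm{let}\ x;d\}$ has the bit of $d$. Its outcome on $(\rho,e)$ is given by the outcome clause with $o_1=d(\rho_{\setminus x},e)$.

The operators recur only inside residuals, so these definitions determine unique trees, level by level.

**Lemma 4.1.** *All these operations preserve each $=_n$. If $d_1=_{n+1}d_1'$, $\nu(d_1)=0$ and $d_2=_nd_2'$, then $d_1\cdot d_2=_{n+1}d_1'\cdot d_2'$.*

*Proof.* For substitution the first claim is immediate. For the operators use induction on $n$: the bit, the kind of each outcome and its emission depend only on the corresponding data of the operands, and the induction hypothesis applies to the residuals. If $\nu(d_1)=0$, the bit of $d_1\cdot d_2$ is $0$ and $d_2$ is used only inside residuals, which gives the second claim. ∎

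### 4.2 Contractivity and recursion

An edge of a term is *guarded* if it leads to the right operand of a concatenation whose left operand is not nullable. A term is *contractive* if every infinite path in it has infinitely many guarded edges. Equivalently, every nonempty cycle has one, which is the notion of [1]. Contractive terms admit well-founded induction along unguarded edges.

A *system* is a finite family of equations $X_i=F_i$, where $F_i$ is either a term, called a *constant*, or one operator applied to unknowns. Nested right-hand sides abbreviate auxiliary equations. A system has a unique *syntactic solution* $(t_i)$ in terms. It can also be read in two other ways:

- in $\mathbb D$, with each constant $u$ interpreted as $\mathcal B(u)$;
- in $\{0,1\}$, with $u$ interpreted as $\nu(u)$ and the operators acting on bits.

The *bits* $(b_i)$ of the system are its least Boolean solution. The system is *guarded* if every cycle of dependencies passes from $X_i$ to the right operand of an equation $X_i=X_j\cdot X_k$ with $b_j=0$.

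### 4.3 Main Theorem

A *context* $C$ is a term in which leaves may be holes $\Box$. It may be cyclic, may have many holes, and may capture variables. Full abstraction needs enough event types to write tests.

> **(Sep)** For each event $e$ there are ground patterns $\theta_e$ and $\theta_e'$ such that $e$ matches $\theta_e$ but not $\theta_e'$, and some event matches $\theta_e'$. Moreover, unless all event types are nullary, for all $x$ and $v$ there are an event $m$ not matching $\theta_e$ and a pattern $\eta$ with $\mathrm{fv}(\eta)=\{x\}$ and $\mathit{match}(m,\eta)=\{x\mapsto v\}$.

This holds for an ordinary alphabet of at least two letters, each with its own nullary event type. It also holds for two families of events $p_v,q_v$ with their unary event types.

**Theorem 4.2.** *The following claims hold for all terms, contractive or not.*

1. *(Adequacy) $\mathcal B(t)$ determines $[\![t]\!]$.*
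2. *(Compositionality) $\mathcal B(t_1\star t_2)=\mathcal B(t_1)\star\mathcal B(t_2)$, $\ \mathcal B(\{\mathrm{let}\ x;t\})=\{\mathrm{let}\ x;\mathcal B(t)\}$ and $\mathcal B(\rho t)=\rho\mathcal B(t)$.*
3. *(Recursion) If a system has syntactic solution $(t_i)$ and bits $(b_i)$, then $(\mathcal B(t_i))$ is the $\sqsubseteq$-least among its solutions in $\mathbb D$ with bits $(b_i)$. If the system is guarded, it is the only solution in $\mathbb D$.*
4. *(Congruence) If $t\equiv u$, then $C[t]\equiv C[u]$ for every context $C$.*
5. *(Full abstraction) Under (Sep), $t\equiv u$ iff $[\![C[t]]\!]=[\![C[u]]\!]$ for every context $C$.*

Every term solves the system with one unknown per subterm, whose constants are $\epsilon$ and patterns. Hence claim 3 defines $\mathcal B$ without reference to the transition system.

*Proof.* **Adequacy.** The runs of $t$ are the paths of $\mathcal B(t)$ along probes $(\emptyset,e)$, and these paths record emissions and nullability.

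**Compositionality.** The equation for $\rho$ follows from $\rho'(\rho t)=(\rho\triangleright\rho')t$. We prove the others up to $=_n$, for all terms, by induction on $n$. The bits agree. By Lemma 3.2(1), the same clause computes the outcomes of both sides. Their residuals are related by the induction hypothesis and the equation for substitutions.

**Recursion.** The bits $\nu(t_i)$ solve the Boolean system. By induction on derivations of nullability they lie below every Boolean solution, so $\nu(t_i)=b_i$. By compositionality, $(\mathcal B(t_i))$ is a solution in $\mathbb D$.

Let $(d_i)$ be a solution with the same bits. Let $R$ be the least relation between terms and behaviours that contains all pairs $(u,\mathcal B(u))$ and $(t_i,d_i)$, and is closed under the operators and substitutions. Related pairs have equal bits. We claim that
$$t\mathrel Rd\ \text{ and }\ \mathit{out}_h(\rho t,e)\ne\bot\quad\Longrightarrow\quad \mathit{out}_h(\rho t,e)\mathrel R d(\rho,e).$$
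We argue for all probes by induction on $h$, the case $h=0$ being vacuous, and within it by induction on the generation of $R$.

- For $(u,\mathcal B(u))$ the claim holds by definition.
- For $(\rho_0t,\rho_0d)$ apply the inner hypothesis to the probe $(\rho_0\triangleright\rho,e)$.
- For a pair formed by an operator, the outer hypothesis matches each outcome $\mathit{out}_{h-1}$ of an operand that is not $\bot$. When an outcome clause gives a result other than $\bot$, that result does not depend on the inputs equal to $\bot$. So the same case applies on both sides, and the residuals are related by the closure properties of $R$.
- By the $i$-th equation, $(t_i,d_i)$ has the form treated in the first or the third case. Neither case used the inner hypothesis.

Thus $\{(\mathcal B(t),d)\mid t\mathrel Rd\}$ satisfies the defining condition of $\sqsubseteq$, and $\mathcal B(t_i)\sqsubseteq d_i$.

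Now let the system be guarded and let $(d_i)$ be any solution. Assume $\mathcal B(t_i)=_nd_i$ for all $i$. The unguarded dependencies are acyclic, and induction along them gives $\mathcal B(t_i)=_{n+1}d_i$ for all $i$, by Lemma 4.1. Hence $\mathcal B(t_i)=d_i$.

**Congruence.** The terms $C[t]$ and $C[u]$ come from systems that differ only in the constants $t$ and $u$. These systems have the same readings in $\{0,1\}$ and in $\mathbb D$, so claim 3 applies.

**Full abstraction.** One direction follows from claims 1 and 4. Suppose $t\not\equiv u$. Then there are probes $(\rho_1,e_1),\dots,(\rho_n,e_n)$, with $n\geq0$, on which both terms step with the same emissions $\sigma_1,\dots,\sigma_n$, reaching residuals $t',u'$ for which, up to symmetry, one of the following holds:

- (a) $t'$ is nullable and $u'$ is not;
- (b) on a further probe $(\rho_{n+1},e_{n+1})$, $t'$ steps with some emission $\sigma$, and $u'$ does not step with that emission;
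- (c) on a further probe $(\rho_{n+1},e_{n+1})$, $t'$ refuses and $u'$ diverges.

Let $k=n$ in case (a), and $k=n+1$ otherwise. By Lemma 3.2(3), a variable that has been bound is not free in later residuals. We may therefore assume that $\rho_1,\sigma_1,\rho_2,\dots$ have pairwise disjoint domains. If all event types are nullary, we may take every $\rho_i$ empty.

For each binding of each $\rho_i$, choose an event and a pattern as in (Sep), with the event not matching $\theta_{e_i}$. Let $\bar m_i$ list the events chosen for $\rho_i$, and let $\eta_1,\dots,\eta_l$ list all the patterns in the corresponding order. Put
$$C=\bigl(\Box\wedge(\theta_{e_1}\cdots\theta_{e_k}\cdot\epsilon)\bigr)\ \big|\ (\eta_1\cdots\eta_l\cdot K),$$
where the variable-free term $K$ is chosen below. Let $w=\bar m_1e_1\cdots\bar m_ne_n$, followed by $\bar m_{n+1}$ in cases (b) and (c).

The intersection refuses each event of $\bar m_i$ whatever the hole does, because $\theta_{e_i}$ refuses it. The right operand of the shuffle takes the event and emits the intended binding, whose variable is still free by disjointness. Each $e_i$ is then taken by the intersection. So $C[t]$ and $C[u]$ both run on $w$, replay the probes, and emit the same total substitution $\kappa$.

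Write $e=e_{n+1}$, and let $\theta^\omega$ be the solution of $X=\theta\cdot X$.

- In case (a) take $K=\epsilon$. Then $C[t]$ accepts $w$ and $C[u]$ does not.
- In case (b) take $K=(\theta_e')^\omega$ and an event $m$ matching $\theta_e'$. After taking $e$ the intersection refuses everything, so $(w\,e\,m^\omega,\kappa\cup\sigma)\in[\![C[t]]\!]$. If $u'$ does not step, $C[u]$ has no run on this trace, since $K$ refuses $e$. If it steps with $\sigma'\neq\sigma$, the unique run yields $\kappa\cup\sigma'$. This differs from $\kappa\cup\sigma$, because both unions are disjoint.
- In case (c) take $K=\theta_e^\omega$. After $w$, the intersection in $C[t]$ keeps refusing $e$, so $C[t]$ accepts $w\,e^\omega$. The term $C[u]$ diverges on the first $e$ after $w$.

In each case $[\![C[t]]\!]\neq[\![C[u]]\!]$. ∎

These distinguishing contexts preserve contractivity, so full abstraction also holds within the contractive fragment.

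## 5 The expressive power of contractive terms

Divergence cannot simply be replaced by refusal: $\Omega\vee\theta$ has no traces, whereas $\mathbf 0\vee\theta$ has those of $\theta$. We first confine all unguarded recursion to $\Omega$, and then remove $\Omega$. Theorem 4.2 allows us to replace subterms by equivalent ones throughout.

### 5.1 A normal form

**Lemma 5.1.** *We have $\epsilon\cdot t\equiv t$ and $\epsilon\wedge\epsilon\equiv\epsilon$. Moreover:*

1. *$\{\mathrm{let}\ x;u\}\equiv u$ if $x\notin\mathrm{fv}(u)$;*
2. *$\{\mathrm{let}\ x;t\}\star u\equiv\{\mathrm{let}\ x;t\star u\}$ and $u\star\{\mathrm{let}\ x;t\}\equiv\{\mathrm{let}\ x;u\star t\}$ if $x\notin\mathrm{fv}(u)$;*
3. *renamings preserve $\equiv$, and $\pi t\equiv t$ if $\pi$ fixes each variable of $\mathrm{fv}(t)$.*

*Proof.* The first two laws are read off the outcome clauses. For the rest, a relation is contained in $\equiv$ if it is closed under substitution and its pairs have equal bits and related outcomes on every event.

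For items 1 and 2, take the identity together with the displayed pairs and their converses. By Lemma 3.2(3), $u$ never emits $x$, so both sides have the same kind of outcome and the same emission. In item 1 the residuals form another such pair. In item 2 they are identical if $t$ emits $x$ or $u$ is discarded, form a pair as in item 1 if $t$ is discarded, and form a pair as in item 2 otherwise.

Item 3 follows from Lemma 3.2(3). For its second half use the pairs $(\pi t,t)$: substitutions and steps only shrink $\mathrm{fv}(t)$, and emissions involve only variables fixed by $\pi$. ∎

A term is *almost contractive* if every infinite path that never reaches a subterm $\Omega$ has infinitely many guarded edges. These terms admit induction along unguarded edges, with $\Omega$ as a base case. Both contractive and almost contractive terms are closed under subterms, substitutions and the operators, and hence under residuals.

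**Proposition 5.2.** *For every term $t$ there is an almost contractive term $t^\circ\equiv t$. If $t$ has no variables, neither has $t^\circ$.*

*Proof.* A *guard* is a finite combination of patterns, $\mathbf 0$ and $\Omega$ by $\wedge$ and $\vee$. It is not nullable, and its residuals are equivalent to $\epsilon$. A *head form* is a term
$$H=\{\mathrm{let}\ Y;\ g_1\cdot r_1\vee\dots\vee g_k\cdot r_k\}$$
where the $g_i$ are guards. We call the pairs $(g_i,r_i)$ its *entries*.

To compute $\mathit{out}(\rho H,e)$ we may assume that $\rho$ is undefined on $Y$. If all $\rho g_i$ refuse $e$, so does $\rho H$. Otherwise take the first that does not. If it diverges, so does $\rho H$. If it emits $\sigma$, Lemma 5.1 gives
$$\mathit{out}(\rho H,e)\equiv(\sigma_{\setminus Y},\{\mathrm{let}\ Y;\sigma\rho r_i\}).\tag{1}$$

*Claim.* For every $n$ and every term $s$ there is a head form $H$ with $\mathit{out}(\rho H,e)\equiv\mathit{out}_n(\rho s,e)$ on all probes. Its $r_i$ are finite combinations of $\epsilon$ and renamed subterms of $s$.

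For $n=0$ take $\Omega\cdot\epsilon$. For $n+1$, take $\mathbf 0\cdot\epsilon$ if $s=\epsilon$, and $\theta\cdot\epsilon$ if $s=\theta$. Otherwise take the head forms of the operands at level $n$, and make their declared variables fresh and distinct by Lemma 5.1(3). If $s=\{\mathrm{let}\ x;s_1\}$, add the declaration of $x$ to the head form of $s_1$.

Let $s=s_1\star s_2$, and let the two head forms have entries $(g_i,r_i)$ and $(h_j,q_j)$. Declare the variables of both, and use the following entries.

- Union: all $(g_i,r_i)$, then all $(h_j,q_j)$.
- Concatenation: all $(g_i,r_i\cdot s_2)$, followed by all $(h_j,q_j)$ if $s_1$ is nullable.
- Shuffle: all $(g_i,r_i\mid s_2)$, then all $(h_j,s_1\mid q_j)$.
- Intersection: all $(G\wedge(g_i\wedge h_j),\,r_i\wedge q_j)$ in lexicographic order, where $G=(\bigvee_ig_i)\wedge(\bigvee_jh_j)$.

In the first three cases, the first guard that does not refuse is the one selected by the outcome clause.

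For intersection, fix a probe. By freshness of the declared variables, $G$ refuses, diverges or steps exactly as the clause prescribes. If $G$ refuses, so do all the new guards. Otherwise let $g_i$ and $h_j$ be the first guards on each side that do not refuse. The guards before position $(i,j)$ refuse, and the guard at $(i,j)$ has the same kind of outcome and the same emission as $G$.

In all cases, (1) and Lemma 5.1(1, 2) give the required emission and residual. This proves the claim.

If $s$ has $k$ distinct subterms and $m$ variables, each $\rho s$ has at most $k2^m$ distinct subterms. Take $n=k2^m$ in the claim. By Lemma 3.2(2), the resulting head form $H_s$ satisfies $s\equiv H_s\vee\epsilon$ if $s$ is nullable, and $s\equiv H_s$ otherwise.

Do this for the finitely many subterms $s$ of $t$, and let $V$ be a finite set containing all variables moved by the renamings used. Let $Q$ be the finite set of terms $\pi s$, where $\pi$ permutes $V$. Renaming the equivalences just obtained gives one for each $u\in Q$, with the $r_i$ built from $\epsilon$ and members of $Q$.

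Replace these members by unknowns $X_u$, and regard guards and $\epsilon$ as constants. The result is a guarded system which $(\mathcal B(u))_{u\in Q}$ solves. By Theorem 4.2(3), the component $t^\circ$ of its syntactic solution at $X_t$ is equivalent to $t$. An infinite path of $t^\circ$ that avoids $\Omega$ enters the right operand of some $g_i\cdot r_i$ infinitely often. Finally, the construction introduces variables only by renaming existing ones. ∎

**Corollary 5.3.** *A term $t$ is $\equiv$-equivalent to a contractive term iff $\mathcal B(t)$ is total.*

*Proof.* By induction along unguarded edges, a contractive term diverges on no event. Its instances and residuals are contractive, so its behaviour is total.

Conversely, take the system with one unknown per subterm of $t^\circ$, and replace the equation $X=X\vee X$ of $\Omega$, if present, by $X=\mathbf 0$. The bits do not change, and we obtain a contractive term $t'$. Since $\mathbf 0\vee\mathbf 0\equiv\mathbf 0$, the denotations of the new solution also solve the old system. Theorem 4.2(3) gives $\mathcal B(t)\sqsubseteq\mathcal B(t')$, and total behaviours are maximal. ∎

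When conflicts cannot occur, the normal form already settles the case of finite traces.

**Corollary 5.4.** *Suppose that a ground pattern $\mathit{any}$ matches every event. Suppose also that $t$ has no variables, or that two results of matching the same event never conflict. Then some contractive term has the same finite instantiated traces as $t$.*

*Proof.* For almost contractive $s$, let $\hat s$ be obtained by replacing each maximal occurrence of $\Omega$ by $\mathit{any}\cdot\mathbf 0$. It is contractive, and $\nu(\hat s)=\nu(s)$.

Let the *doomed* terms be the least set that contains $\epsilon\cdot\mathbf 0$ and, with $u$, contains $u\cdot w$, $u\mid w$, $w\mid u$, $u\wedge w$, $w\wedge u$ and $\{\mathrm{let}\ x;u\}$. By induction, doomed terms are not nullable, and their instances and residuals are doomed.

In the absence of conflicts, induction along unguarded edges gives three facts. If $s$ refuses $e$, so does $\hat s$. If $\mathit{out}(s,e)=(\sigma,s')$, then $\mathit{out}(\hat s,e)=(\sigma,\widehat{s'})$. If $s$ diverges on $e$, then $\hat s$ steps to a doomed term. Hence $\widehat{t^\circ}$ has the required finite traces. ∎

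### 5.2 Removing divergence

For arbitrary terms and infinite traces we use the following condition.

> **(Two)** There are unary event types $\alpha,\beta$ such that every event $e$ has values $\alpha_e\ne\beta_e$ with this property: for $c\in\{\alpha,\beta\}$, $\mathit{match}(e,c(x))=\{x\mapsto c_e\}$, and $e$ matches a ground pattern $c(v)$ only if $v=c_e$.

It holds, for instance, if every event has a string name and a numeric timestamp, and each can be read by an event type. Over any set of events it can be obtained by adding two event types that bind their argument to $0$ and to $1$. We assume (Two) in this subsection.

The idea is to run two copies of a term, in which divergence becomes a step that binds a flag $z$ to $\alpha_e$ and to $\beta_e$ respectively. The copies then conflict exactly when the original diverges.

Intersection needs more care. The term $(\Omega\wedge\alpha(x))\wedge\beta(x)$ diverges, but would refuse if $\Omega$ merely raised the flag. So a step that simulates divergence must suppress all other emissions, while still detecting genuine conflicts. We do this with private copies of the variables.

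Let $V$ be the set of variables occurring in $t^\circ$. Let $V'=\{x'\mid x\in V\}$ be a disjoint copy of it, and let $y,z$ be two further variables. Below, $s$ ranges over almost contractive terms with all variables in $V$, and $W\subseteq V$. If $\mathrm{dom}\,\sigma\subseteq V$, then $\sigma^W$ is $\sigma$ with the variables outside $W$ primed.

**Negation:** Let $g$ be a finite combination of patterns by $\wedge$, $\vee$ and declarations, with $y\notin\mathrm{fv}(g)$. Put
$$\neg g=\{\mathrm{let}\ y;\ ((g\wedge\alpha(y))\vee\beta(y))\wedge\beta(y)\}.$$
If $g$ steps, $\neg g$ refuses because of a conflict on $y$. If $g$ refuses, $\neg g$ steps with empty emission to a term equivalent to $\epsilon$.

Put $\mathit{bound}(x)=\neg\alpha(x)\vee\neg\beta(x)$. This term refuses every event. Once a value is substituted for $x$, it steps on every event with empty emission.

**Patterns:** Let $\theta[U]$ be $\theta$ with the variables in $U$ primed, and put
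$$L^W(\theta)=\bigvee_{U\subseteq\mathrm{fv}(\theta)\setminus W}\Bigl(\theta[U]\wedge\bigwedge_{x\in U}\neg\mathit{bound}(x)\wedge\bigwedge_{x\in\mathrm{fv}(\theta)\setminus(W\cup U)}\mathit{bound}(x)\Bigr),$$
in a fixed order and with empty conjunctions omitted. After any substitution $\kappa$, the tests succeed for exactly one $U$, so
$$\mathit{out}(\kappa L^W(\theta),e)\equiv\mathit{out}(\kappa(\theta[U]),e),\qquad U=\mathrm{fv}(\theta)\setminus(W\cup\mathrm{dom}\,\kappa).\tag{2}$$

**Translation:** Let $\mathit{skip}=\epsilon\vee\{\mathrm{let}\ y;\alpha(y)\}$. For $c\in\{\alpha,\beta\}$ define the following terms, where the clause for $\Omega$ takes precedence:
$$
\begin{aligned}
T_c^W(\Omega)&=c(z),\qquad T_c^W(\epsilon)=\epsilon,\qquad T_c^W(\theta)=L^W(\theta),\\
T_c^W(s_1\star s_2)&=T_c^W(s_1)\star T_c^W(s_2)\quad\text{if }\star\text{ is not }\wedge,\\
T_c^W(\{\mathrm{let}\ x;s\})&=\{\mathrm{let}\ x;T_c^{W\cup\{x\}}(s)\},\\
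T_c^W(s_1\wedge s_2)&=\{\mathrm{let}\ V';T_c^\emptyset(s_1)\wedge T_c^\emptyset(s_2)\}\wedge\bigl((N^W(s_1)\wedge N^W(s_2))\mid\mathit{skip}\bigr),\\
N^W(s)&=\{\mathrm{let}\ z;T_\alpha^W(s)\wedge T_\beta^W(s)\}.
\end{aligned}
$$
For each $s$ these are finitely many equations, so they define terms.

**Lemma 5.5.**

1. *$T_c^W(s)$ is contractive, and it is nullable iff $s$ is.*
2. *Its free variables lie in $\mathrm{fv}(s)\cup(\mathrm{fv}(s)\setminus W)'\cup\{z\}$. It depends on $W$ only through $W\cap\mathrm{fv}(s)$.*
3. *If $\mathrm{dom}\,\rho\subseteq V$, then $\rho T_c^W(s)\equiv T_c^W(\rho s)$.*
4. *If $\sigma_1\subseteq\sigma$, $\mathrm{dom}\,\sigma\subseteq V$ and $\sigma_1u\equiv T_c^W(s)$, then $\sigma\sigma^Uu\equiv T_c^W(\sigma s)$ for all $U\subseteq V$.*

*The same holds for $N^W(s)$, in which $z$ is not free.*

*Proof.* (1) The claim on nullability follows by induction along unguarded edges. An infinite path of the translation follows an infinite path of $s$ that avoids $\Omega$, and guarded edges remain guarded.

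(2) A free occurrence of $x$ or $x'$ lies in the translation of a pattern of $s$ that contains $x$. The path to a free $x$ crosses no declaration of $x$. The path to a free $x'$ crosses no declaration of $V'$, so the superscript only grows along it, and $x$ is absent from the final superscript. Hence $x\notin W$, and again no declaration of $x$ is crossed. For the second assertion, agreement of two superscripts on the free variables is inherited by each recursive call and gives equal leaves.

(3) For a pattern, apply equation (2) to both sides after an arbitrary further substitution. Both select the same $U$. It is disjoint from $\mathrm{dom}\,\rho$, so $\rho(\theta[U])=(\rho\theta)[U]$. For general $s$, both sides solve systems indexed by a subterm of $s$, a restriction of $\rho$, a subset of $V$ and a choice of $c$. These systems differ only in the equivalent constants just considered, so Theorem 4.2(3) applies.

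(4) The substitutions involved do not conflict, so they commute. Thus $\sigma\sigma^Uu=\sigma^U\sigma\sigma_1u\equiv\sigma^UT_c^W(\sigma s)$ by item 3. By item 2, no variable of $\mathrm{dom}\,\sigma^U$ is free in $T_c^W(\sigma s)$.

Items 1–3 pass to $N^W$ by its definition, and item 4 follows from them in the same way. ∎

**Lemma 5.6.** *For every event $e$:*

- *(a) if $s$ refuses $e$, so does $T_c^W(s)$;*
- *(b) if $s$ diverges on $e$, then $T_c^W(s)$ steps with emission exactly $\{z\mapsto c_e\}$;*
- *(c) if $\mathit{out}(s,e)=(\sigma,s')$, then $\mathit{out}(T_c^W(s),e)=(\sigma^W,u)$ with $\sigma u\equiv T_c^W(s')$.*

*Consequently, $N^W(s)$ refuses $e$ in cases (a) and (b), and (c) holds with $N^W$ in place of $T_c^W$.*

*Proof.* The consequence follows from (a)–(c), since the two copies conflict on $z$ in case (b) and have equal emissions in case (c). We prove (a)–(c) for all $W$ and $c$ by induction along unguarded edges.

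*Base cases.* The cases $\epsilon$ and $\Omega$ are immediate. For a pattern, use equation (2) with $\kappa=\emptyset$ and the fact that matching commutes with renamings.

*Union, concatenation and shuffle.* By Lemma 5.5(1) and the induction hypothesis, the translation consults the same operand as $s$, and never one behind a guarded edge. A step raising the flag is propagated exactly where $\bot$ is. In case (c), Lemma 5.5(4) with $\sigma_1=\emptyset$ handles an operand that is retained without moving.

*Declaration.* Let $s=\{\mathrm{let}\ x;s_1\}$. Refusals and flags pass through the declaration. Let $\mathit{out}(s_1,e)=(\sigma,s')$. The translated body then steps with $\sigma^{W\cup\{x\}}$ to some $u$ with $\sigma u\equiv T_c^{W\cup\{x\}}(s')$.

If $x\notin\mathrm{dom}\,\sigma$, the declaration is retained on both sides and (c) follows. Otherwise it disappears on both sides, and the translation emits $(\sigma_{\setminus x})^W$. Now $x$ is free in neither $u$ nor $s'$, so $\sigma_{\setminus x}u=\sigma u\equiv T_c^W(s')$ by Lemma 5.5(2).

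*Intersection.* Write $T_c^W(s_1\wedge s_2)=P\wedge R$, where $P$ is the conjunct that declares $V'$.

By the induction hypothesis, $N^W(s_1)\wedge N^W(s_2)$ emits $\sigma^W$ if $s$ steps with $\sigma$, and refuses otherwise. So $R$ always steps. It emits $\sigma^W$ if $s$ steps, and otherwise it emits nothing, through $\mathit{skip}$.

If $s$ refuses, then some $s_i$ refuses or the two emissions conflict. The same happens inside $P$, on primed variables, which proves (a).

If $s$ diverges, one operand inside $P$ emits the flag, and the other emits either the same flag or primed variables only. There is no conflict, and the primed variables are hidden. This proves (b).

Finally, let $\mathit{out}(s_i,e)=(\sigma_i,s_i')$ with $\sigma=\sigma_1\cup\sigma_2$ defined. Then $P$ emits nothing, so $P\wedge R$ emits $\sigma^W$. Its residual is $\sigma^WP'\wedge\sigma^WR'$, where
$$P'=\{\mathrm{let}\ V'\setminus\mathrm{dom}\,\sigma^\emptyset;\ \sigma^\emptyset u_1\wedge\sigma^\emptyset u_2\},\qquad R'=(\sigma^Ww_1\wedge\sigma^Ww_2)\mid\mathit{skip},$$
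with $\sigma_iu_i\equiv T_c^\emptyset(s_i')$ and $\sigma_iw_i\equiv N^W(s_i')$. By Lemma 5.5(4),
$$\sigma P'\equiv\{\mathrm{let}\ V';T_c^\emptyset(\sigma s_1')\wedge T_c^\emptyset(\sigma s_2')\},\qquad\sigma R'\equiv(N^W(\sigma s_1')\wedge N^W(\sigma s_2'))\mid\mathit{skip}.$$
Here the missing declarations have been restored by Lemmas 5.5(2) and 5.1(1). The substitution $\sigma^W$ commutes with $\sigma$ and leaves both right-hand sides unchanged. Their intersection is $T_c^W(\sigma s_1'\wedge\sigma s_2')$, which proves (c). ∎

**Theorem 5.7.** *Assume (Two). For every term $t$ there is a contractive term $t^\#$ whose behaviour is $\mathcal B(t)$ with every $\bot$ replaced by $\#$. In particular, $[\![t^\#]\!]=[\![t]\!]$.*

*Proof.* Take $t^\#=N^V(t^\circ)$, which is contractive by Lemma 5.5(1). For every $s$, the term $N^V(s)$ has the bit of $s$ and has free variables only in $V$. Hence $\rho N^V(s)\equiv N^V(\rho s)$ for every $\rho$.

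Apply Lemma 5.6 to $\rho s$ with $W=V$. Here $\sigma^V=\sigma$, and $\sigma u=u$ by Lemma 3.2(3). So $\mathcal B(N^V(s))(\rho,e)$ is $\#$ if $\rho s$ refuses or diverges on $e$, and it is $(\sigma,\mathcal B(N^V(s')))$ if $\mathit{out}(\rho s,e)=(\sigma,s')$. The first assertion follows by induction on depth and from $t^\circ\equiv t$. The second follows because runs do not distinguish $\bot$ from $\#$. ∎

## 6 Related Work

The closest work is [1], from which we take the calculus, instantiated traces, contractivity and both questions studied here. The deterministic calculus and the language are presented in [3, 4]. Recent work on trace expressions [2] develops a probabilistic extension.

**Compositional models:** The ingredients of our model are classical. Observing refusals goes back to refusal testing [15]. Recording the bindings made by the environment between steps follows the fully abstract models of de Boer and Palamidessi [7], and resembles open bisimulation [17]. The operators are defined in the style of Rutten [16], and Theorem 4.2(2) follows the usual congruence argument for GSOS rules [6, 18]. The recent congruence theorem for trace semantics of Jourde et al. [12] concerns De Simone formats, which exclude the negative premises needed for left preference.

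**Guarded recursion:** Unique solutions of guarded equations are a standard principle [10, 14]. Milner [14] eliminates unguarded recursion from finite-state behaviours, and Proposition 5.2 is in the spirit of the Greibach normal form [11]. In RML, divergence blocks alternatives of lower priority and interacts with conflicts between bindings, which is why Section 5.2 is needed.

**Ordered choice:** For parsing expression grammars [5, 9], a grammar that never loops can be converted into a well-formed one (see [13]). Corollary 5.3 is the analogous statement for RML, which has shuffle and data but no backtracking. Testing a goal without keeping its bindings is a Prolog idiom based on negation as failure [8]; here negation is derived from conflicts.

## 7 Conclusion

Sets of instantiated traces do not support a compositional semantics of the RML trace calculus. A semantics that records nullability, refusals, divergences and emissions under bindings made by the environment does, for all terms and for recursion. Under (Sep), every distinction it makes is observable. Under (Two), contractivity does not limit the sets of instantiated traces that can be specified.

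We have not determined whether (Two) can be dropped. In particular, for variable-free terms over a finite alphabet with no additional event types, Corollary 5.4 covers finite traces when a pattern matches every event, and the case of infinite traces remains open. The prefix closure operator and the generic specifications of full RML lie outside the core calculus considered here.
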